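\documentclass[journal, onecolumn, draftclsnofoot, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{A Short Proof That Minimum Age TDMA Scheduling Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Min-Age problem, in which several senders take turns on one Time Division Multiple Access (TDMA) channel and the total age of information at their receivers is to be minimized. A receiver's age counts as zero once its last message has arrived. Kuo [arXiv:1905.10809] proved that this problem is NP-hard through a sequence of three reductions. We prove the same theorem, in the strong sense, by one direct reduction from the 3-Partition problem. The generation times of the messages are chosen so that the overall age of every schedule is a constant plus a sum of non-negative penalties, and the penalties can vanish together exactly when a partition exists. The proof needs no intermediate problem and no exchange argument. As a supplement, we derive Kuo's approximation guarantee from a deterministic sorting rule, whose ratio is below 2.619.
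\end{abstract}

\section{Introduction}
We consider receivers that are kept up to date by messages sent over a common channel. The channel carries one message per time slot, and each receiver must get its messages in the order in which they were generated. While one receiver is served, the information held by the others grows older. The Min-Age problem asks for a transmission order that minimizes the age of this information, summed over receivers and over time. A receiver stops contributing when it has all of its messages.

The problem is due to He \textit{et al.}~\cite{IT}. They solved some special cases and proved NP-hardness for a more general model, in which certain groups of senders may transmit together. The complexity of the TDMA case was settled by Kuo~\cite{Kuo}, who proved that it is NP-hard as well. Kuo also recast the problem as a job scheduling problem, the Min-WCS problem, and gave a randomized 2.733-approximation algorithm for both.\footnote{Our comparisons refer to the arXiv paper~\cite{Kuo}. We did not have access to the text of the journal version~\cite{KuoJ}. As we recall it, that version includes the hardness theorem and improves the randomized ratio to 2.619, so we do not claim this constant as new.}

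The hardness proof in~\cite{Kuo} is the only one we know. It goes from the 3-Partition problem to a job scheduling problem with non-uniform processing times, from there to unit jobs with parity constraints on the weights, and from there to the Min-Age problem. It takes nine lemmas, in addition to two that relate messages to jobs. Its tools are Smith's rule, a parity argument, and three exchange arguments, which move dummy jobs to the end, order the separating jobs, and make the pieces of a long job contiguous.

We keep the layout of Kuo's intended schedule. Each integer becomes a sequence of messages with a dummy message at its end, and separating messages cut the time line into equal intervals. Such separators are a classical device~\cite{GJ}. Two further ideas come from~\cite{Kuo}: the quadratic cost of a last message can attract it to a chosen time, and a uniform shift of all weights changes the objective by a constant.

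Our contribution is a choice of generation times that makes the rest of the analysis unnecessary. We give the dummy messages target times, just like the separators. We charge one extra unit of age while a sequence is partly sent, which enforces contiguity. We also use the separators in twos, which removes the need for parity. The whole structure of the schedule can then be read from one identity, Eq.~\eqref{eq: penalty}. The results are as follows.

\noindent\textbf{Theorem~\ref{thrm: NP}:}
The Min-Age problem is NP-hard in the strong sense. The only outside fact in the proof is the strong NP-hardness of the 3-Partition problem.

\noindent\textbf{Theorem~\ref{thrm: approx} and Corollary~\ref{coro: approx}:}
The Min-WCS problem and the Min-Age problem have deterministic polynomial-time 2.619-approximation algorithms. This supplement is independent of the hardness proof. Like~\cite{Kuo}, it uses the classical algorithm for minimizing the total weighted completion time of job chains.

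\section{Problem Definition}
We use the model of~\cite{IT,Kuo} without change.

\textbf{Inputs:}
There are $n$ sender-receiver pairs $(s_i,r_i)$ and an integer current time $T_0$. Sender $s_i$ holds $\ell_i\geq 1$ messages $M_i^1,\dots,M_i^{\ell_i}$, and receiver $r_i$ already has a message $M_i^0$. Each message $M$ has an integer generation time, or \textit{birthday}, $b(M)$, and
\begin{equation}\label{eq: valid}
0\leq b(M_i^0)<b(M_i^1)<\cdots<b(M_i^{\ell_i})\leq T_0 .
\end{equation}
The number of messages to be sent is $T=\ell_1+\cdots+\ell_n$.

\textbf{Output and constraints:}
A schedule $S$ assigns these messages bijectively to the \textit{slots} $1,\dots,T$. The message in slot $t$ is received at time $T_0+t$. We write $C_i^j$ for the slot of $M_i^j$, and $C_i=C_i^{\ell_i}$ for the slot of the last message of pair $i$. The schedule is \textit{feasible} if $C_i^1<\cdots<C_i^{\ell_i}$ for every $i$.

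\textbf{Age:}
Let $x_i(t)$ be the number of messages of pair $i$ in slots $1,\dots,t$. For a feasible schedule $S$ and $0\leq t\leq T$, the age of $r_i$ at time $T_0+t$ is
\begin{equation*}
age(S,i,T_0+t)=
\begin{cases}
T_0+t-b\big(M_i^{x_i(t)}\big), & \text{if } x_i(t)<\ell_i,\\
0, & \text{if } x_i(t)=\ell_i.
\end{cases}
\end{equation*}

\textbf{Objective function:}
The Min-Age problem is to minimize, over all feasible schedules, the overall age
\begin{equation*}
Age(S)=\sum_{i=1}^{n}\sum_{t=0}^{T}age(S,i,T_0+t).
\end{equation*}

Below, $\ind{P}$ equals 1 if the statement $P$ holds and 0 otherwise.

\section{NP-Hardness of the Min-Age Problem}\label{sec: NP}
We reduce from the following problem, which is NP-hard even when its integers are written in unary~\cite{GJ}.

\begin{defi}
The input of the \textbf{3-Partition problem} consists of positive integers $a_1,\dots,a_{3m}$ and $B$, with $\sum_i a_i=mB$ and $B/4<a_i<B/2$. The question is whether the $a_i$ can be divided into $m$ groups, each of sum $B$.
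\end{defi}

Section~\ref{sec: layout} expresses this question as the existence of a schedule of a certain shape. Section~\ref{sec: birthdays} chooses birthdays for which the overall age detects that shape.

\subsection{From Partitions to Tight Schedules}\label{sec: layout}
Given a 3-Partition instance, we create $n=5m$ pairs. Each pair $i$ has a \textit{target} $d_i$, which will be used to define its birthdays.
\begin{enumerate}
\item For $1\leq i\leq 3m$, pair $i$ is an \textbf{item pair}, with $\ell_i=a_i+1$ and $d_i=m(B+2)+i$. Its first $a_i$ messages form its \textbf{block}.
\item For each $1\leq k\leq m$, there are two \textbf{separating pairs}, both with $\ell_i=1$ and $d_i=k(B+2)-1$.
\end{enumerate}
Thus $T=m(B+2)+3m$, and $1\leq d_i\leq T$ for all $i$.

\begin{defi}
A feasible schedule is \textbf{tight} if $C_i\in\{d_i,d_i+1\}$ for every pair $i$, and every block occupies consecutive slots.
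\end{defi}

\begin{lemma}\label{lemma: layout}
A tight schedule exists if and only if the $a_i$ can be divided into $m$ groups of sum $B$.
\end{lemma}

\begin{proof}
In a tight schedule, the two separating pairs with target $k(B+2)-1$ fill slots $k(B+2)-1$ and $k(B+2)$. The last messages of the $3m$ item pairs come after slot $m(B+2)$, so they fill the final $3m$ slots. Writing $\bullet$ for a separating message and $\circ$ for the last message of an item pair, the time line is
\begin{equation*}
\underbrace{\square\cdots\square}_{B}\;\bullet\bullet\;
\underbrace{\square\cdots\square}_{B}\;\bullet\bullet\;\cdots\;
\underbrace{\square\cdots\square}_{B}\;\bullet\bullet\;
\underbrace{\circ\cdots\circ}_{3m}.
\end{equation*}
The blocks fill the $m$ remaining intervals of length $B$. Each block is consecutive and hence lies within one interval. This divides the $a_i$ into $m$ groups of sum $B$.

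Conversely, given such groups, send the blocks of the $k$th group one after another in the $k$th interval. Place the separating messages as above, and put the last message of item pair $i$ in slot $d_i$, which is later than all blocks. This schedule is feasible and tight.
\end{proof}

\subsection{From Tight Schedules to the Overall Age}\label{sec: birthdays}
Let $K=T+1$ and $T_0=KT$. For every pair $i$, set $b(M_i^{\ell_i})=T_0$ and
\begin{equation}\label{eq: birthday}
b(M_i^j)=T_0-K(\ell_i-j)+d_i-\ind{0<j<\ell_i-1},\qquad 0\leq j<\ell_i .
\end{equation}
These birthdays satisfy Eq.~\eqref{eq: valid}. Indeed, $b(M_i^0)\geq T_0-K\ell_i\geq 0$, successive values in Eq.~\eqref{eq: birthday} increase by at least $K-1>0$, and $b(M_i^{\ell_i-1})=T_0-K+d_i<T_0$. Define the threshold
\begin{equation*}
Q=K\,\frac{T(T+1)}{2}-\sum_{i=1}^{n}\frac{d_i(d_i+1)}{2}+\sum_{i=1}^{3m}(a_i-1).
\end{equation*}

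\begin{lemma}\label{lemma: penalty}
Every feasible schedule $S$ has $Age(S)\geq Q$, with equality if and only if $S$ is tight.
\end{lemma}

\begin{proof}
Substituting Eq.~\eqref{eq: birthday} into the definition of age gives
\begin{equation}\label{eq: three}
age(S,i,T_0+t)=K\big(\ell_i-x_i(t)\big)+(t-d_i)\,\ind{x_i(t)<\ell_i}+\ind{0<x_i(t)<\ell_i-1}.
\end{equation}
This also holds when $x_i(t)=\ell_i$, since both sides are then zero. We sum the three terms separately.
\begin{enumerate}
\item Exactly $T-t$ messages remain after slot $t$. Hence the first term, summed over all $i$ and $t$, gives $K\sum_{t=0}^{T}(T-t)=KT(T+1)/2$.
\item We have $x_i(t)<\ell_i$ exactly when $t<C_i$. Hence, for pair $i$, the second term gives
\begin{equation*}
\sum_{t=0}^{C_i-1}(t-d_i)=\frac{(C_i-d_i)(C_i-d_i-1)}{2}-\frac{d_i(d_i+1)}{2}.
\end{equation*}
\item The third term is zero for a separating pair. For an item pair, it equals one exactly when $C_i^1\leq t<C_i^{a_i}$, so it gives $C_i^{a_i}-C_i^1$.
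\end{enumerate}
Adding these contributions, we obtain
\begin{equation}\label{eq: penalty}
Age(S)=Q+\sum_{i=1}^{n}\frac{(C_i-d_i)(C_i-d_i-1)}{2}
+\sum_{i=1}^{3m}\Big(C_i^{a_i}-C_i^1-(a_i-1)\Big).
\end{equation}
Each term of the first sum is half the product of two consecutive integers. It is therefore non-negative, and it is zero exactly when $C_i\in\{d_i,d_i+1\}$. Since $C_i^1<\cdots<C_i^{a_i}$, each term of the second sum is non-negative, and it is zero exactly when the block of pair $i$ occupies consecutive slots.
\end{proof}

\begin{thrm}\label{thrm: NP}
The Min-Age problem is NP-hard, even if $T_0$ and all birthdays are written in unary.
\end{thrm}

\begin{proof}
By Lemmas~\ref{lemma: layout} and~\ref{lemma: penalty}, the 3-Partition instance has a solution if and only if some feasible schedule has $Age(S)\leq Q$. The constructed instance has $T=m(B+5)$ messages to send, its birthdays are at most $T_0=T(T+1)$, and $|Q|=O(T^3)$. It can thus be written in unary in time polynomial in $m$ and $B$.
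\end{proof}

\begin{ex}[The reduction]
Let $m=1$, $B=6$, and $a_1=a_2=a_3=2$. Then $T=11$, $K=12$, and $T_0=132$. The targets are $9,10,11,7,7$, so $Q=792-222+3=573$. The birthdays of the three item pairs, starting from $M_i^0$, are
\begin{equation*}
(105,116,129,132),\qquad(106,117,130,132),\qquad(107,118,131,132),
\end{equation*}
and those of the separating pairs 4 and 5 are $(127,132)$. Serving the pairs in the order $1,1,2,2,3,3,4,5,1,2,3$ gives a tight schedule. The five receivers accumulate ages $100$, $150$, $199$, $56$, and $68$, whose sum is $573$.
\end{ex}

\section{An Approximation Algorithm for the Min-WCS Problem}\label{sec: approx}
The hardness proof is complete. This section gives a short route to the approximation guarantee of~\cite{Kuo}.

\subsection{The Min-WCS Problem}
The material in this subsection is from~\cite{Kuo}, and we rederive it for completeness. An instance consists of $n$ chains of unit-length jobs, each job $J$ having a weight $w(J)\geq 0$. The last job of a chain is its \textit{leaf}. A feasible schedule $S$ maps the $T$ jobs bijectively to $\{1,\dots,T\}$ and increases along each chain. The objective is $wcs(S)=wc(S)+cs(S)$, where
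\begin{equation*}
wc(S)=\sum_{J}w(J)S(J),\qquad cs(S)=\sum_{\text{leaves }J}S(J)^2 .
\end{equation*}

To express a Min-Age instance in this form, let $g_i^j=b(M_i^j)-b(M_i^{j-1})$ for $1\leq j<\ell_i$, and let $g_i^{\ell_i}=T_0-b(M_i^{\ell_i-1})$. By telescoping,
\begin{equation*}
age(S,i,T_0+t)=t\,\ind{t<C_i}+\sum_{j=1}^{\ell_i}g_i^j\,\ind{t<C_i^j}.
\end{equation*}
The sum over $t$ is $C_i(C_i-1)/2+\sum_j g_i^jC_i^j$. So if $M_i^j$ is viewed as a job of weight $2g_i^j-\ind{j=\ell_i}\geq 1$, then $wcs(S)=2Age(S)$ for all feasible $S$. Approximation ratios therefore carry over to the Min-Age problem.

Each part of $wcs$ can be minimized on its own in polynomial time. For $wc$, we use the classical result that total weighted completion time on one machine under chain precedence constraints can be minimized in polynomial time~\cite{Lawler}. Call the resulting schedule $S^*_{wc}$. For $cs$, the $k$th leaf to finish cannot finish before the sum of the $k$ smallest chain lengths. Running whole chains from shortest to longest meets this bound for every $k$. Call that schedule $S^*_{cs}$.

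\subsection{Merging $S^*_{wc}$ and $S^*_{cs}$ by Sorting}
Kuo interleaves these two schedules at random and keeps the earlier copy of each job. We instead run them at fixed rates, as in the time-sharing technique of Purohit \textit{et al.}~\cite{PSK} (see also~\cite{LLMS}). Fix a rational $p>0$, and define
\begin{equation*}
\kappa(J)=\min\big\{(1+1/p)\,S^*_{wc}(J),\ (1+p)\,S^*_{cs}(J)\big\}.
\end{equation*}
Let $S_p$ process the jobs in non-decreasing order of $\kappa$, with ties broken arbitrarily.

\begin{thrm}\label{thrm: approx}
The schedule $S_p$ is feasible, and
\begin{equation*}
wcs(S_p)\leq(1+1/p)\,wc(S^*_{wc})+(1+p)^2\,cs(S^*_{cs}).
\end{equation*}
\end{thrm}

\begin{proof}
Both arguments of the minimum increase strictly along each chain. Hence so does $\kappa$, and $S_p$ is feasible. For any $z>0$, a job $J'$ with $\kappa(J')\leq z$ has $S^*_{wc}(J')\leq pz/(1+p)$ or $S^*_{cs}(J')\leq z/(1+p)$. There are at most $pz/(1+p)+z/(1+p)=z$ such jobs. Taking $z=\kappa(J)$ gives $S_p(J)\leq\kappa(J)$ for every job $J$. Thus $wc(S_p)\leq(1+1/p)\,wc(S^*_{wc})$ and $cs(S_p)\leq(1+p)^2\,cs(S^*_{cs})$.
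\end{proof}

The optimum is at least $wc(S^*_{wc})+cs(S^*_{cs})$, so the approximation ratio is at most $\max\{1+1/p,(1+p)^2\}$. For $p\leq 1$, this is no larger than the bound $\max\{1+1/p,1+3p\}$ that the algorithm of~\cite{Kuo} achieves in expectation. Taking $p=0.618$ gives the following.

\begin{coro}\label{coro: approx}
The Min-WCS problem and the Min-Age problem have deterministic polynomial-time 2.619-approximation algorithms.
\end{coro}

\section{Concluding Remarks}
Each term of Eq.~\eqref{eq: three} has one role. The first makes the birthdays increase and costs the same in every schedule. The second draws each last message to its target, and the third holds each block together.

The second term relies on the convention of~\cite{IT,Kuo} that a receiver's age becomes zero after its last message. If all receivers kept aging instead, the overall age would be a constant plus $\sum_{i,j}\big(b(M_i^j)-b(M_i^{j-1})\big)C_i^j$, as the discussion in~\cite[Section~VII]{Kuo} shows. That objective can be minimized in polynomial time~\cite{Lawler}. Unless P $=$ NP, every hardness proof must therefore use the convention.

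\begin{thebibliography}{9}

\bibitem{IT}
Q.~He, D.~Yuan, and A.~Ephremides, ``Optimal link scheduling for age minimization in wireless systems,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~7, pp. 5381--5394, 2018.

\bibitem{Kuo}
T.-W. Kuo, ``Minimum age TDMA scheduling,'' arXiv:1905.10809, 2019. Presented in part at \emph{IEEE INFOCOM}, 2019.

\bibitem{KuoJ}
T.-W. Kuo, ``Minimum age of information TDMA scheduling: Approximation algorithms and hardness results,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~12, pp. 7652--7671, 2020.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W. H. Freeman, 1979.

\bibitem{Lawler}
E.~L. Lawler, ``Sequencing jobs to minimize total weighted completion time subject to precedence constraints,'' \emph{Annals of Discrete Mathematics}, vol.~2, pp. 75--90, 1978.

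\bibitem{PSK}
M.~Purohit, Z.~Svitkina, and R.~Kumar, ``Improving online algorithms via ML predictions,'' in \emph{NeurIPS}, 2018. Also arXiv:2407.17712.

\bibitem{LLMS}
A.~Lassota, A.~Lindermayr, N.~Megow, and J.~Schl\"oter, ``Minimalistic predictions to schedule jobs with online precedence constraints,'' arXiv:2301.12863, 2023.

\end{thebibliography}

\end{document}
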